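# Approximating the Exact Belief Matrix in Identity Management: Local Algorithms for Two Classes and Hardness for Three

Claude

*Autonomous unpublished manuscript*

***Abstract*— Belief matrices are usually maintained by matrix scaling, which enforces the sum constraints but does not return the true conditional probabilities. This paper asks when the true probabilities can be maintained efficiently, if objects are confused in pairs and sensors observe one track at a time. We show that the answer depends on how many classes of objects the sensors distinguish. For two classes (friend or foe), suppose that an object is replaced with probability $\eta>0$ after each sensor visit and has at most $D$ encounters between visits. We give a deterministic local algorithm that computes any entry to within $\epsilon$ in $(1/\eta\epsilon)^{O(D/\eta)}$ arithmetic operations. This bound holds for all confusion probabilities and readings, and depends neither on the number of objects nor on time. Without replacement, and with no bound on $D$, a variant has log loss within $\epsilon$ per event of the exact Bayes filter, at a cost depending only on $\epsilon$. Both results fail for three classes, under standard assumptions. Attaining any fixed error below $1/2$ is NP-hard when $\eta$ is small enough. If noisy 3-XOR is hard, then on certain adaptively scheduled histories every polynomial-time filter has constant excess loss per event, even when the readings are drawn from the model.**

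## I. Introduction

When two tracked objects pass close to each other, a tracker may exchange their labels. Identity management is the problem of accounting for this uncertainty, and of reducing it when a sensor recognizes an object. Its standard data structure is the belief matrix of Shin, Guibas and Zhao [18], whose entry $b_{ij}$ is the probability that track $j$ carries label $i$. After each observation, the matrix is rescaled to its prescribed row and column sums. Balakrishnan, Hwang and Tomlin [4] studied this step for rectangular matrices, with distributed sensor networks in mind. They showed that Sinkhorn scaling returns the feasible matrix closest to the unscaled one in Kullback-Leibler distance.

The closest feasible matrix need not be the correct one. Suppose that tracks 1 and 3 carry friends and tracks 2 and 4 carry foes. Tracks 1 and 2 are then completely confused, and so are tracks 3 and 4. A sensor now reports a friend on track 1. Scaling to row sums $(2,2)$ and unit column sums gives

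$$\begin{bmatrix}1&\frac13&\frac13&\frac13\\[2pt]0&\frac23&\frac23&\frac23\end{bmatrix},\quad\text{while Bayes' rule gives}\quad\begin{bmatrix}1&0&\frac12&\frac12\\[2pt]0&1&\frac12&\frac12\end{bmatrix}.$$

We call the second matrix the *exact* belief matrix. Computing it directly requires a distribution on exponentially many assignments. We would like to know whether it can be maintained to a prescribed accuracy, indefinitely, by nodes that communicate only locally.

Several methods retain more than first-order information. Fourier filters [12], [14] store low-order marginals, but conditioning carries their truncation error into the retained terms. Factored filters [7] have error bounds in terms of the error of each projection. Rebeschini and van Handel [17] obtained bounds uniform in time and dimension, under a condition that makes the interactions weak. The confusion of two objects is not a weak interaction.

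This paper locates the boundary between tractable and intractable problems at two classes versus three. For two classes, we show that every exact belief is a bounded analytic function of the probability that an object survives a sensor visit (Section II). For any positive replacement rate, this gives a recursive approximation scheme whose error is uniform over time and over all readings (Section III). Our main algorithm also removes the dependence on the number of objects, when the number of encounters between visits is bounded (Section IV). Without replacement, we obtain a local filter whose log loss is within $\epsilon$ per event of optimal (Section V). For three classes, the entrywise guarantee is NP-hard to attain at small replacement rates, and the loss guarantee is unattainable in polynomial time if noisy 3-XOR is hard (Section VI). Section VII contains examples.

The tools behind the positive results come from other fields. Lemmas 1 and 2 are a form of the Lee–Yang theorem of Asano [3] and Suzuki and Fisher [19]; see [6] for random swaps and [20] for postselected measurements. The passage from the absence of zeros to algorithms is due to Barvinok [5] and to Patel and Regts [16], and the passage to decay of correlations goes back to [15]. We apply these ideas to filtering, where the error must not grow with the history, and prove everything that we use from them. Section IV-D compares the result with recent counting algorithms.

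## II. The Exact Belief Matrix

### A. Model

There are $n$ tracks, each carrying one object from one of $m$ classes. Initially the classes are independent and uniform.

*Definition 1:* A *history* is a sequence of events of the following two kinds, together with the readings that they produce.

1) In a *mixing event* $(u,v,p)$, the objects on tracks $u$ and $v$ are exchanged with probability $p$. The outcome is not observed.
2) In a *visit* to track $j$, a sensor returns the reading $y$ with known probability $g(y\mid i)$ if the object is of class $i$. Then, with probability $\eta$, the object is replaced, unobserved, by one of uniformly random class.

All random choices are independent. The *exact belief matrix* has entries $b_{ij}=\Pr(\text{track } j \text{ carries class } i\mid\text{history})$. The system is *closed* if $\eta=0$.

The sensor may change from visit to visit, and may be noisy, exact, or *blank* (uninformative). Initial visits supply prior information. In a closed system, exact initial readings fix the number of objects of each class, and hence the row sums. Events may be chosen on the basis of earlier readings, since this does not alter the conditional law given the history.

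A uniform shuffle of $r$ tracks is a sequence of mixing events. Indeed, the events $(r,l,1/(l+1))$, $l=1,\dots,r-1$, place a uniformly chosen object on track $r$, and we then shuffle the other tracks in the same way.

Costs are counted in arithmetic operations, and logarithms are natural. Until Section VI, $m=2$.

### B. The belief polynomial

Write the class on track $j$ as $x_j=\pm1$, and put $\kappa=1-\eta$. Up to a positive factor, the likelihood of a reading is $1+\theta x_j$ for some $\theta\in[-1,1]$. Let $\mu$ be the unnormalized conditional law obtained with these likelihoods, and define

$$F(w)=\sum_x\mu(x)\prod_{j=1}^n(1+w_jx_j)=\sum_{S\subseteq\{1,\dots,n\}}f_S\prod_{j\in S}w_j. \tag{1}$$

Initially $F=1$. A mixing event acts by

$$F\leftarrow(1-p)F+pF^{uv}, \tag{2}$$

where $F^{uv}$ is $F$ with $w_u$ and $w_v$ interchanged.

At a visit, replacement turns the factor $1+w_jx_j$ into $1+\kappa w_jx_j$ on average, and the reading multiplies it by $1+\theta x_j$. Write $F=F_0+w_jF_1$, with $F_0$ and $F_1$ free of $w_j$. Since $x_j^2=1$, the visit acts by

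$$F\leftarrow(F_0+\theta F_1)+z\,w_j(\theta F_0+F_1), \tag{3}$$

with $z=\kappa$. We now let $z$ be a complex variable, so that each $f_S$ is a polynomial in $z$. The exact beliefs are

$$b_{\pm,j}=\frac{1\pm M_j(\kappa)}2,\qquad M_j(z)=\frac{f_{\{j\}}(z)}{f_\emptyset(z)}. \tag{4}$$

### C. Location of the zeros

*Lemma 1:* ([3], [6]) Let $G(a,b)$ be affine in each variable and nonzero for $|a|,|b|<1$. Then the same is true of $(1-p)G(a,b)+pG(b,a)$, for $0\le p\le1$. The statement also holds for closed unit discs.

*Proof:* Fix $a$ and $b$ in the open disc. The map $\phi(t)=(t+b)/(1+\bar bt)$ is a bijection of the disc with $\phi(0)=b$. Let $a=\phi(r)$. The polynomial

$$(1+\bar bt)(1+\bar bt')\,G(\phi(t),\phi(t'))=h_0+h_1t+h_2t'+h_3tt'$$

is nonzero for $|t|,|t'|<1$. Hence $h_0\ne0$ and $|h_1|,|h_2|\le|h_0|$. Evaluating it at $(r,0)$ and $(0,r)$ gives

$$(1+\bar br)\big[(1-p)G(a,b)+pG(b,a)\big]=h_0+\big((1-p)h_1+ph_2\big)r\ne0.$$

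A polynomial with no zero on the product of the closed discs has none on a product of slightly larger open discs, so the last statement follows by rescaling. ∎

*Lemma 2:* For every history and every $|z|<1$, we have $F(w)\ne0$ whenever all $|w_j|\le1$. Consequently, $M_j$ is analytic and satisfies $|M_j(z)|<1$ on the open unit disc.

*Proof:* The property holds for $F=1$, and (2) preserves it by Lemma 1. With $\zeta=zw_j$, the right side of (3) equals

$$(1+\theta\zeta)\Big(F_0+\frac{\theta+\zeta}{1+\theta\zeta}F_1\Big).$$

The first factor is nonzero because $|\zeta|<1$. The fraction lies in the closed unit disc, because

$$|1+\theta\zeta|^2-|\theta+\zeta|^2=(1-\theta^2)(1-|\zeta|^2)\ge0.$$

The second factor is therefore a nonzero value of the old polynomial. Finally, $f_\emptyset+w_jf_{\{j\}}\ne0$ for all $|w_j|\le1$, so $|f_{\{j\}}|<|f_\emptyset|$. ∎

### D. Sensitivity to a single reading

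A first consequence is that one faulty reading can do only bounded damage, even in a closed system. The argument follows the use of zero-free sectors in [2].

*Proposition 1:* Let $\eta\ge0$. If two histories of positive probability differ only in the likelihood at one visit, their exact belief matrices satisfy $\sum_j|b_{+,j}-b'_{+,j}|\le2$.

*Proof:* Take $z=\kappa<1$; the case $\kappa=1$ follows by continuity. Let $F^\pm$ and $M_j^\pm$ be the final polynomials and means when that visit has $\theta=\pm1$. Since (3) is affine in $\theta$, the other values of $\theta$ give precisely the convex combinations of $F^+$ and $F^-$. By Lemma 2, $G=F^+/F^-$ therefore omits $(-\infty,0]$. Also $G(0)>0$.

For $s\in\{\pm1\}^n$, the function $\psi(t)=\sqrt{G(ts)/G(0)}$ has positive real part on the unit disc, and $\psi(0)=1$. Schwarz's lemma, applied to $(\psi-1)/(\psi+1)$, gives $|\psi'(0)|\le2$. Since $\psi'(0)=\frac12\sum_js_j(M_j^+-M_j^-)$, we get $\sum_j|M_j^+-M_j^-|\le4$. The mean vectors of both histories lie on the segment from $M^+$ to $M^-$, and (4) completes the proof. ∎

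## III. A Recursive Algorithm Based on Power Series

### A. The recursion

By induction on (2) and (3), $f_S$ is divisible by $z^{|S|}$, and $f_\emptyset(0)=1$. Modulo $z^{k+1}$, therefore, all coefficients with $|S|>k$ vanish, and division by $f_\emptyset$ is possible. A filter that keeps moments of order at most $k$ is thus *exact* if it computes with truncated power series in place of numbers.

*Algorithm 1:* (Series filter of order $k$): Store a polynomial $f_S(z)$ modulo $z^{k+1}$ for each $|S|\le k$, and treat all other $f_S$ as zero. Start with $f_\emptyset=1$ and the rest zero.

1) At a mixing event, apply (2).
2) At a visit to $j$, replace $(f_S,f_{S\cup\{j\}})$ by $\big(f_S+\theta f_{S\cup\{j\}},\ z(\theta f_S+f_{S\cup\{j\}})\big)$ for each $S\not\ni j$. Then divide every stored series by $f_\emptyset$.
3) On a query, return $\hat b_{\pm,j}=(1\pm f_{\{j\}}(\kappa))/2$.

### B. Accuracy and cost

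The updates are linear, so they commute with division by a common series. The stored $f_{\{j\}}$ is therefore the Taylor polynomial of degree $k$ of $M_j(z)=\sum_la_lz^l$. Lemma 2 and Parseval's identity give $\sum_l|a_l|^2\le1$. By the Cauchy-Schwarz inequality,

$$|\hat b_{\pm,j}-b_{\pm,j}|\le\frac12\sum_{l>k}|a_l|\kappa^l\le\frac{\kappa^{k+1}}{2\sqrt{1-\kappa^2}}\le\frac{e^{-\eta k}}{2\sqrt\eta}. \tag{5}$$

This is at most $\epsilon$ for

$$k=\Big\lceil\frac1\eta\log\frac1{\eta\epsilon}\Big\rceil. \tag{6}$$

*Theorem 1:* Let $m=2$, $0<\eta<1$ and $0<\epsilon\le1/2$. For every history, Algorithm 1 with the order (6) maintains every entry of the exact belief matrix to within $\epsilon$, using $O(k^2(n+1)^k)$ operations per event.

*Proof:* The accuracy follows from (5). There are at most $(n+1)^k$ stored series, and updating each costs $O(k^2)$. ∎

## IV. A Local Algorithm and Its Complexity

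We now compute the same Taylor polynomial from nearby events alone.

*Definition 2:* A history has *depth* at most $D\ge1$ if, for all outcomes of the mixing events, no object takes part in more than $D$ of them without an intervening visit.

For example, a system has depth at most $D$ if each scan consists of $D$ rounds of disjoint encounters, followed by a possibly blank visit to every track. There is no restriction on which tracks meet.

### A. Expansion over sets of visits

Place a *terminal* at the present end of each track, and let $o$ be the terminal of the queried track $j$. Set $\theta_o=s$, a variable, and set $\theta=0$ at the other terminals. Give each visit $v$ its own variable $z_v$. Then

$$Z:=f_\emptyset+sf_{\{j\}}=\mathbb E\Big[\prod_{v\text{ visit or terminal}}(1+\theta_vx_v)\prod_{v\text{ visit}}(1+z_vx_vx'_v)\Big].$$

Here $x_v$ and $x'_v$ are the classes entering and leaving $v$. In the expectation, the initial classes and the $x'_v$ are independent uniform signs, and the mixing events have their given probabilities. The formula holds because a visit has transition probabilities $(1+z_vx_vx'_v)/2$.

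Fix the mixing outcomes, and let $\sigma(v)$ be the visit or terminal next reached by the object leaving $v$. The map $\sigma$ is injective, $x'_v=x_{\sigma(v)}$, and the $x_v$ are independent uniform signs. Expanding the second product and averaging, we obtain

$$Z=\sum_Uc_U\prod_{v\in U}z_v,\qquad c_U=\mathbb E\prod_{v\in U\triangle\sigma(U)}\theta_v, \tag{7}$$

where $U$ ranges over sets of visits and $\triangle$ denotes symmetric difference.

### B. Reduction to connected sets

The *cone* of a visit $v$ consists of $v$, the possible values of $\sigma(v)$, and the mixing events that can be met on the way to them. The cone of a terminal is the terminal itself. Call two visits or terminals *adjacent* if their cones intersect. A cone has at most $2^{D+1}$ elements. Tracing paths backwards shows that an element lies in at most $2^{D+1}$ cones. The degree of this graph is thus at most $\Delta=4^{D+1}$.

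Suppose that $U_1$ and $U_2$ are disjoint and no edge joins them. Then $\sigma(U_1)$ and $\sigma(U_2)$ depend on disjoint sets of mixing events, and $U_1\cup\sigma(U_1)$ is disjoint from $U_2\cup\sigma(U_2)$. Hence

$$c_{U_1\cup U_2}=c_{U_1}c_{U_2}. \tag{8}$$

Define the following power series in one variable $z$:

$$Z_U=\sum_{W\subseteq U}c_Wz^{|W|},\qquad M_U=\frac{\partial_sZ_U}{Z_U}\Big|_{s=0},\qquad A_U=\sum_{W\subseteq U}(-1)^{|U\setminus W|}M_W. \tag{9}$$

The series $M_U$ arises from the multivariate series $f_{\{j\}}/f_\emptyset$ by setting $z_v=z$ on $U$ and $z_v=0$ elsewhere. By inclusion and exclusion, $A_U$ collects the monomials whose set of variables is exactly $U$. Thus $M_j=\sum_UA_U$, and $z^{|U|}$ divides $A_U$.

Suppose that $U\cup\{o\}$ is disconnected, and let $U_2\ne\emptyset$ be its part outside the component of $o$. By (8), $Z_W=Z_{W\setminus U_2}Z_{W\cap U_2}$ for $W\subseteq U$. The second factor does not involve $s$, so $M_W=M_{W\setminus U_2}$, and the alternating sum $A_U$ vanishes. We conclude that

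$$M_j\equiv\sum_{|U|\le k,\ U\cup\{o\}\text{ connected}}A_U\pmod{z^{k+1}}. \tag{10}$$

*Algorithm 2:* (Local filter of order $k$): Store each event with links to the previous and next events on its tracks. On a query for track $j$:

1) List the sets $U$ in (10).
2) Compute each $A_U$ modulo $z^{k+1}$ from (7) and (9).
3) Evaluate their sum at $z=\kappa$, and substitute in (4).

### C. Total complexity

Each set $U\cup\{o\}$ in (10) is traced by a walk of length at most $2k$ from $o$. The sets can therefore be listed in $\Delta^{O(k)}$ operations. Each has at most $2^k$ subsets $W$. To compute $c_W$, we follow at most $k$ objects through at most $D$ mixing events each, which gives at most $2^{Dk}$ cases. The total cost is $2^{O(Dk)}$.

*Theorem 2:* Let $m=2$, $0<\eta<1$ and $0<\epsilon\le1/2$. For every history of depth at most $D$, Algorithm 2 with the order (6) computes any entry of the exact belief matrix to within $\epsilon$ in

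$$\Big(\frac1{\eta\epsilon}\Big)^{O(D/\eta)} \tag{11}$$

operations. The implied constant is absolute.

*Proof:* By (10), the output equals that of Algorithm 1, so (5) applies. Substituting (6) in $2^{O(Dk)}$ gives (11). ∎

The algorithm needs only the cones of visits within distance $k$ of $o$. In a system that works in scans, all but the last $O(k)$ scans can be discarded.

The exact filter is itself local. If two histories agree on the events used in (10), their functions $M_j$ agree to order $k$. By Schwarz's lemma, their exact beliefs at track $j$ then differ by at most $\kappa^{k+1}$. The base $\kappa$ cannot be improved, as a single track with blank visits shows.

Uniformity of the replacement law is only a convenience. For any fixed positive law, scaling the $2\times2$ transition matrix of a visit to doubly stochastic form writes it as $a(x)c(x')(1+\kappa'xx')$, with $0<\kappa'<1$. Suppose that the history opens with a visit to every track, and append one more visit to every track. Merge $a$ into the likelihood at $v$ and $c$ into the likelihood at $\sigma(v)$. Since $c$ is common to all visits, the merged likelihoods do not depend on $\sigma$. We obtain a history of the uniform type whose final means are $\kappa'$ times the required ones.

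### D. Comparison with other approaches

For fixed $\eta$ and $D$, the cost (11) is polynomial in $1/\epsilon$, and the whole matrix is obtained in time linear in $n$. No weak-interaction condition of the kind used in [17] is needed. The swaps may be fair, the sensors exact, and $\eta$ arbitrarily small.

The Lee–Yang property is used in [11] and [20] to approximate partition functions and amplitudes at a cost quasipolynomial in the size of the system. Chen and Liu [8] give a fully polynomial randomized scheme for convolutions of log-concave set weights. We expect that it yields a batch algorithm for two-class likelihoods even when $\eta=0$, and we make no claim to that result. Such an algorithm processes the whole history of all tracks. Theorem 2 is deterministic, and its cost depends on neither.

## V. Closed Systems

When $\eta=0$, the point $z=1$ lies on the boundary of the disc, and (5) gives nothing. We can still run the algorithms with a fictitious replacement rate.

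We measure the result by log loss. If a filter holds the beliefs $\tilde b_{ij}$ just before a visit to $j$ that returns $y$, its loss at that visit is $-\log\sum_i\tilde b_{ij}g(y\mid i)$. Let $L$ be its total loss, and let $L^*$ be that of the exact belief matrix.

*Algorithm 3:* (Filter for closed systems): Run Algorithm 1 or 2 with replacement probability $\eta'=\epsilon/2$ and accuracy $\delta=\epsilon/4$. Return $\tilde b_{ij}=(\hat b_{ij}+\delta)/(1+2\delta)$.

Let $b'_{ij}$ and $L'$ be the exact beliefs and the loss in the fictitious model, and suppose that there are $V$ visits. The columns of $\tilde b$ sum to one, and $\tilde b_{ij}\ge b'_{ij}/(1+2\delta)$. Therefore

$$L\le L'+2\delta V. \tag{12}$$

By the chain rule, $e^{-L'}$ and $e^{-L^*}$ are the probabilities of the readings in the two models. In the fictitious model, each visit leaves the class unchanged with probability $1-\eta'/2$, independently of everything else. If no class is changed, the system evolves as the closed one. Hence $e^{-L'}\ge(1-\eta'/2)^Ve^{-L^*}$, and

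$$L'\le L^*+\eta'V. \tag{13}$$

*Theorem 3:* Let $m=2$, $\eta=0$ and $0<\epsilon\le1/2$. There are deterministic filters with the following guarantees on every history of positive probability, of any depth, having $T$ events of which $V$ are visits.

1) A recursive filter has $L\le L^*+\epsilon V$, and uses $(n+1)^{O(\epsilon^{-1}\log(1/\epsilon))}$ operations per event.
2) A local filter has $L\le L^*+\epsilon T$, and uses $(1/\epsilon)^{O(1/\epsilon)}$ operations per event or queried entry.

*Proof:* Part 1 follows from (12), (13) and Theorem 1. For part 2, insert blank visits on both tracks after each mixing event. They carry no loss and do not change the closed system. The new history has depth 1 and at most $2T$ visits. Now use Theorem 2 in Algorithm 3, with $\epsilon/2$ in place of $\epsilon$. ∎

This also controls the beliefs themselves. Suppose that $V$ is fixed, the readings are drawn from the model, and the two laws $g(\cdot\mid\pm)$ of each sensor are at total variation distance at least $\beta$. The expected excess loss at a visit is the Kullback-Leibler distance between the two predictions. By Pinsker's inequality, it is at least $2\beta^2(\tilde b_{+,j}-b_{+,j})^2$. The filter of part 1 therefore has mean squared error at most $\epsilon/(2\beta^2)$ on the visited tracks, averaged over the visits. If each visited track is chosen uniformly at random, this is the mean squared error over the whole matrix.

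## VI. Hardness for Three Classes

Let the classes be $0$, $1$ and $*$. The proofs apply to any fixed $m\ge3$, with other constants. A *test* is a visit whose sensor answers whether the class lies in a given set. A list of events *succeeds* if all its tests answer yes.

### A. Copying a bit

In this subsection the system is closed, the tests are exact, and all swap probabilities are $1/2$.

A *cell* uses three fresh tracks. Test that they carry $(0,1,*)$. Mix the first with the second, and then the second with the third. The four equally likely outcomes are

$$(0,1,*),\quad(1,0,*),\quad(0,*,1),\quad(1,*,0).$$

Now test that the second track is in $\{1,*\}$ and the third in $\{*,0\}$. On success, only the two states $(0,1,*)$ and $(1,*,0)$ remain.

To *link* two cells, mix their second tracks and test that these carry $1$ and $*$, in this order. This succeeds with probability $1/2$ if the cells are in different states, and never otherwise. Cells can be linked through their third tracks in the same way.

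A *chain* is a row of cells linked alternately through their second and third tracks. On success, the first tracks of its cells carry

$$x,\ 1-x,\ x,\ 1-x,\ \dots$$

for a single uniform bit $x$. A chain of $r$ cells has $O(r)$ events and succeeds with probability $e^{-O(r)}$. One further test determines all $r$ bits, so Proposition 1 already fails for three classes.

### B. Worst-case readings

We use the following result of Feige [9]. There is an $\alpha>0$ for which it is NP-hard to distinguish satisfiable 3CNF formulas from those in which every assignment violates at least an $\alpha$ fraction of the clauses. This holds even when each clause has three distinct variables and each variable occurs in exactly five clauses.

*Theorem 4:* Let $m=3$. For every $\gamma\in(0,1/2)$ there is an $\eta_0>0$ such that the following holds for all fixed rational $\eta,\xi\in[0,\eta_0]$. Unless P = NP, no deterministic polynomial-time algorithm computes the entries of the exact belief matrix to within $1/2-\gamma$ for all histories of positive probability. This is so even if the depth is 1, all swap probabilities are $1/2$, and all sensors are tests that err with probability $\xi$.

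*Proof:* Take a formula as above, with $N$ variables and $5N/3$ clauses. For each variable, use a chain of twelve cells. It provides five copies of each literal and one further copy of the variable, which we call its *handle*. For each clause, take unused tracks $u,v,w$ carrying its literals. Mix $u$ with $v$, mix $u$ with $w$, and test that $u$ carries 1. Follow every mixing event by tests of the full class set on both tracks, so that the depth is 1. Record every answer as yes.

Next, treat the handles in turn. Ask the supposed algorithm for the probability that handle $i$ carries 1. If its answer is at least $1/2$, set $a_i=1$ and append a successful test of that handle for $\{1\}$. Otherwise set $a_i=0$ and append a successful test for $\{0,*\}$. The final history has at most $KN$ tracks and at most $KN$ events, for an absolute constant $K$.

Call a visit *faulty* if its sensor errs or its object is replaced, and take $\eta_0\le1/4$. Suppose that the formula is satisfiable. Then some choice of initial classes and swap outcomes passes all the chain and clause tests without a fault, so these readings have probability at least $6^{-KN}$. By the accuracy of the algorithm, each appended reading has conditional probability at least $\gamma(1-\xi)\ge\gamma/2$. The final history thus has probability at least

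$$6^{-KN}(\gamma/2)^N. \tag{14}$$

Suppose also that $a$ violates at least an $\alpha$ fraction of the clauses. If the chain and handle test of variable $i$ succeed without a fault, the chain carries the bit $a_i$. A clause test that succeeds without a fault in its own events must have received a true literal. Each violated clause therefore requires a fault in its own events or in those of one of its variables. One fault accounts for at most five clauses, so at least $\alpha N/3$ faults occur. This has probability at most

$$2^{KN}(2\eta_0)^{\alpha N/3},$$

which contradicts (14) when $\eta_0$ is small enough.

For a satisfiable formula, then, $a$ violates less than an $\alpha$ fraction of the clauses. Running the procedure with a polynomial time limit and checking $a$ decides the gap problem. ∎

For $\eta=0$, the same proof applies to square belief matrices. Give every object its own known initial identity, and let the tests depend only on its class. A handle can then carry only two identities, so the queried probability is a single entry of the matrix.

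### C. Readings drawn from the model

The readings in Theorem 4 are improbable. To treat typical readings, we use a standard average-case assumption, which goes back to [1] and [10].

*Assumption 1:* (Noisy 3-XOR): Fix any positive integer $C$. Draw $x\in\{0,1\}^N$ uniformly, and draw $CN$ independent uniform triples of distinct indices. Label each triple $(i_1,i_2,i_3)$ by $x_{i_1}\oplus x_{i_2}\oplus x_{i_3}$, flipped independently with probability $1/100$. Every randomized polynomial-time algorithm that sees the triples has advantage $o(1)$ in distinguishing these labels from independent uniform bits.

We need one more construction. A *parity test* on three tracks carrying bits first uses a chain to obtain two copies of a fresh uniform bit. It then shuffles the five tracks uniformly and tests that they carry $(1,1,0,0,0)$. If the three bits have odd sum, the test cannot succeed. If they have even sum, exactly one value of the fresh bit gives two ones in total, so the probability of success is the same positive constant for every even triple. Let $p_0$ be its probability of success on three uniform bits.

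The proof below repeats a preparation until it succeeds and only then uses it, an idea borrowed from linear optical computing [13].

*Theorem 5:* Let $m=3$ and $\eta=0$, and suppose that Assumption 1 holds. There are a constant $c>0$ and a randomized polynomial-time rule for choosing events from earlier readings, with the following property. For each $N$ the rule produces at most $T=\Theta(N)$ events. When the readings are drawn from the model, every randomized polynomial-time filter has

$$\mathbb E[L-L^*]\ge cT$$

for all sufficiently large $N$.

*Proof:* Fix an integer $C\ge4/p_0$. The rule draws $CN$ triples as in Assumption 1. Let $d_i$ be the number that contain $i$.

*Preparation.* For each $i$, use chains to make $d_i$ copies of a bit $x_i$, and two copies of each of the bits $r_{il},r'_{il}$, $l=1,\dots,d_i$. For each $l$, apply a parity test to one copy of each of $x_i,r_{il},r'_{il}$. On success, $x_i$ and the $r_{il}$ are independent and uniform, and the unused copies carry $r_{il}$ and $r'_{il}=r_{il}\oplus x_i$. Repeat on fresh tracks until this happens.

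The expected number of events for variable $i$ is $e^{O(d_i+1)}$. Since $d_i$ is binomial with mean $3C$, the expected total is $O(N)$. Stop the run if the total exceeds twice this bound. The event $\mathcal E$ that the preparation is completed has probability at least $1/2$.

*Measurement.* For each triple, take one unused pair $(r,r')$ from each of its variables, and apply a parity test to the three tracks $r$. If it fails, go to the next triple. If it succeeds, read the three tracks $r'$. The first two readings are exact, and the third is flipped with probability $1/100$. Let $Q$ be the number of successes, with $Q=0$ outside $\mathcal E$. Given $\mathcal E$, it is binomial with mean $p_0CN\ge4N$. The whole run has at most $T=\Theta(N)$ events.

*Law of the history.* The parity tests of the measurement stage involve only bits $r$ and fresh tracks, so their readings are independent of $x$. Given success, the three bits $r$ are uniform subject to having even sum. The first two readings $y_1,y_2$ are therefore uniform and independent of $x$. The third is $y_1\oplus y_2\oplus\ell$, where $\ell$ is distributed as the noisy label of the triple.

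Let $R$ consist of the triples and the whole history except the third readings. Then $R$ is independent of $x$ and of the label noise, and it can be sampled in polynomial time given the triples. The history can thus be simulated from an instance of Assumption 1.

*Loss of the exact filter.* Its total expected loss on the third readings is the entropy of the $Q$ labels given $R$. These labels are determined by $x$ and $Q$ noise bits, each of entropy less than $\frac14\log2$. That loss is therefore at most

$$\Big(N\Pr(\mathcal E)+\tfrac14\mathbb EQ\Big)\log2\le\tfrac12\,\mathbb EQ\,\log2. \tag{15}$$

*Loss of a polynomial-time filter.* Consider the algorithm that simulates the history and accepts if $Q\ge N$ and the filter loses at most $\frac34Q\log2$ on the third readings. For fixed $R$ and fixed random choices of the filter, its predictions define a probability distribution on the $2^Q$ label sequences. At most $2^{3Q/4}$ of them have probability at least $2^{-3Q/4}$. Uniform labels are thus accepted with probability at most $2^{-N/4}$.

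By Assumption 1, the true labels are accepted with probability $o(1)$. Also $Q\le CN$ and $\Pr(\mathcal E,\ Q<N)=o(1)$. The expected loss of the filter on the third readings is therefore at least

$$\tfrac34\,\mathbb EQ\,\log2-o(N). \tag{16}$$

At every other visit, the expected excess loss is a Kullback-Leibler distance and is nonnegative. Since $\mathbb EQ\ge2N$, (15) and (16) give $\mathbb E[L-L^*]\ge\frac12N\log2-o(N)$. ∎

## VII. Examples

Scaling can be inexact even when the matrix has a row for every object. Place a friend $X$ on track 1 and foes $Y$ and $Z$ on tracks 2 and 3. Mix tracks 1 and 2, and then tracks 2 and 3, each with probability $1/2$. A sensor then reports a foe on track 3. The belief matrix before the report and the unscaled matrix after it are

$$\begin{bmatrix}\frac12&\frac14&\frac14\\[2pt]\frac12&\frac14&\frac14\\[2pt]0&\frac12&\frac12\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}\frac12&\frac14&0\\[2pt]\frac12&\frac14&\frac14\\[2pt]0&\frac12&\frac12\end{bmatrix}.$$

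Sinkhorn scaling places $X$ on track 1 with probability $(\sqrt5-1)/2\approx0.618$. The exact probability is $2/3$.

In our notation, the three initial visits give $F=(1+zw_1)(1-zw_2)(1-zw_3)$. After the two mixing events,

$$F=1-\tfrac z2(w_2+w_3)-\tfrac{z^2}2w_1(w_2+w_3)+z^3w_1w_2w_3.$$

The visit to track 3 has $\theta=-1$, and yields

$$M_1(z)=\frac{z^2}{2+z}=\frac{z^2}2-\frac{z^3}4+\frac{z^4}8-\cdots.$$

At $z=1$ we recover $b_{+,1}=2/3$. For $\eta=0.1$, the exact belief is $0.640$, and the orders $k=3,4,5,6$ give $0.611$, $0.652$, $0.634$ and $0.642$.

Finally, three copies of one uniform sign have the polynomial $1+w_1w_2+w_1w_3+w_2w_3$. It vanishes at $w_1=w_2=w_3=\mathrm i/\sqrt3$. Lemma 2 thus prevents a two-class history from producing the state on which both hardness proofs rest.

## VIII. Conclusions

We asked when the exact belief matrix can be maintained efficiently under pairwise confusion and single-track sensing. For two classes, a positive replacement rate and bounded depth, every entry can be approximated deterministically from nearby events, at a cost independent of the size and age of the system. For closed two-class systems, a local filter comes within $\epsilon$ per event of the optimal log loss. With a third class, no polynomial-time method attains the first guarantee at small replacement rates unless P = NP, and none attains the second if noisy 3-XOR is hard.

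Three limitations remain. The exponent in (11) is large for small $\eta$. The guarantee for closed systems is an average over time, and its outputs are not constrained to have the exact row sums. Theorem 5 uses events chosen from earlier readings, and we do not know whether three classes remain hard on typical readings when the schedule is fixed in advance.

## References

[1] M. Alekhnovich. More on average case vs approximation complexity. In *Proceedings of FOCS*, 2003.

[2] Y. Alimohammadi, N. Anari, K. Shiragur, and T.-D. Vuong. Fractionally log-concave and sector-stable polynomials: counting planar matchings and more. In *Proceedings of STOC*, 2021.

[3] T. Asano. Theorems on the partition functions of the Heisenberg ferromagnets. *Journal of the Physical Society of Japan*, 29:350–359, 1970.

[4] H. Balakrishnan, I. Hwang, and C.J. Tomlin. Polynomial approximation algorithms for belief matrix maintenance in identity management. In *Proceedings of the IEEE Conference on Decision and Control*, 2004.

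[5] A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

[6] J. Borcea, P. Brändén, and T.M. Liggett. Negative dependence and the geometry of polynomials. *Journal of the American Mathematical Society*, 22:521–567, 2009.

[7] X. Boyen and D. Koller. Tractable inference for complex stochastic processes. In *Proceedings of UAI*, 1998.

[8] X. Chen and K. Liu. An FPRAS for counting common bases of two matroids. arXiv:2610.06724, 2026.

[9] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45:634–652, 1998.

[10] U. Feige. Relations between average case complexity and approximation complexity. In *Proceedings of STOC*, 2002.

[11] A.W. Harrow, S. Mehraban, and M. Soleimanifar. Classical algorithms, correlation decay, and complex zeros of partition functions of quantum many-body systems. In *Proceedings of STOC*, 2020.

[12] J. Huang, C. Guestrin, and L. Guibas. Fourier theoretic probabilistic inference over permutations. *Journal of Machine Learning Research*, 10:997–1070, 2009.

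[13] E. Knill, R. Laflamme, and G.J. Milburn. A scheme for efficient quantum computation with linear optics. *Nature*, 409:46–52, 2001.

[14] R. Kondor, A. Howard, and T. Jebara. Multi-object tracking with representations of the symmetric group. In *Proceedings of AISTATS*, 2007.

[15] J.L. Lebowitz and O. Penrose. Analytic and clustering properties of thermodynamic functions and distribution functions for classical lattice and continuum systems. *Communications in Mathematical Physics*, 11:99–124, 1968.

[16] V. Patel and G. Regts. Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. *SIAM Journal on Computing*, 46:1893–1919, 2017.

[17] P. Rebeschini and R. van Handel. Can local particle filters beat the curse of dimensionality? *Annals of Applied Probability*, 25:2809–2866, 2015.

[18] J. Shin, L.J. Guibas, and F. Zhao. A distributed algorithm for managing multi-target identities in wireless ad-hoc sensor networks. In *Information Processing in Sensor Networks*, pages 223–238, 2003.

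[19] M. Suzuki and M.E. Fisher. Zeros of the partition function for the Heisenberg, ferroelectric, and general Ising models. *Journal of Mathematical Physics*, 12:235–246, 1971.

[20] B. Wong, S. Bravyi, D. Gosset, and Y. Liu. Lee-Yang tensors and Hamiltonian complexity. arXiv:2602.03605, 2026.
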